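\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{center}{\Large\bf A short proof of the Zaitsev--Kim theorem on matrix coefficient assignment by static output feedback}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{abstract}
We consider linear control systems with $n\times n$ blocks in the state matrix. The state matrix is a lower block Frobenius matrix and, for some $p$, the first $p-1$ block rows of the input matrix and the last $n-p$ block columns of the output matrix vanish. Zaitsev and Kim proved that, under a rank condition, static output feedback makes the closed-loop matrix of such a system similar to any prescribed block companion matrix. A short self-contained proof of this theorem is given, with no additional assumptions. The rank condition says that a Horner sum can be assigned arbitrarily, and the intermediate values of Horner's scheme supply the similarity transformation. The version for an unreduced lower block Hessenberg state matrix follows by a change of variables. An example shows that the rank condition is not necessary.
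\end{abstract}

\section{Introduction}

Let $\mathbb{K}$ be $\mathbb{R}$ or $\mathbb{C}$, and let $s,n,m,k\in\mathbb{N}$. We study the system
\begin{equation}\label{sys}
\dot x=Fx+Gu,\quad y=Hx,\qquad x\in\mathbb{K}^{ns},\quad u\in\mathbb{K}^{ms},\quad y\in\mathbb{K}^{ks},
\end{equation}
whose matrices are partitioned into $s\times s$-blocks. Write $M_{r,q}$ for the space of $r\times q$-matrices over $\mathbb{K}$, and $M_r:=M_{r,r}$. Under linear static output feedback (LSOF) $u=Qy$, the system becomes $\dot x=(F+GQH)x$. The aim is to make it equivalent to a prescribed equation $z^{(n)}+\Gamma_1z^{(n-1)}+\ldots+\Gamma_nz=0$ in $\mathbb{K}^s$, which has the block companion matrix
\begin{equation}\label{Phi}
\Phi=\begin{bmatrix}
0&I&\ldots&0\\
\vdots&\vdots&\ddots&\vdots\\
0&0&\ldots&I\\
-\Gamma_n&-\Gamma_{n-1}&\ldots&-\Gamma_1
\end{bmatrix},\qquad 0,I,\Gamma_i\in M_s.
\end{equation}
Matrices of this form are called {\it lower block Frobenius matrices}.

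\begin{definition}[{see \cite[Definition 2]{ZK25}}]\rm
The problem of {\it arbitrary matrix coefficient assignment (AMCA) for the characteristic matrix polynomial (CMP) by LSOF} is {\it resolvable} for system \eqref{sys} if every matrix \eqref{Phi} is similar to $F+GQH$ for some $Q\in M_{ms,ks}$.
\end{definition}

For state feedback, the case $s=1$ is classical \cite{Wonham}, block systems with $m=1$ were treated in \cite{Shieh}, and a criterion for all $m$ and $s$ was recently obtained in \cite{Z26}. For output feedback, rank criteria were found for scalar equations of order $n$ \cite{Z03}, for systems with $s=1$, a Hessenberg matrix $F$ and certain zero rows in $G$ and zero columns in $H$ \cite{Z09,Z10}, and for equations of order $n$ in $\mathbb{K}^s$ \cite{ZK21}. Zaitsev and Kim \cite{ZK25} extended the sufficiency in these output feedback criteria to block matrix systems. Their main result \cite[Theorem 3]{ZK25} is Theorem~\ref{main} below. The purpose of the present work is to prove it more simply.

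The proof in \cite{ZK25} computes the matrix coefficients of the closed-loop system as functions of $Q$. It runs through Lemmas 2--10 of that paper and also uses lemmas of \cite{ZK21}. It requires identities for block traces, an induction with one similarity transformation at each step, a second induction that evaluates a sequence of auxiliary matrices, and the inversion of a block Toeplitz matrix. Here the closed-loop coefficients are never computed, and these steps are not needed. We compare $F+GQH$ with $\Phi$ directly and obtain the similarity from one recursion.

\begin{remark}\label{credit}\rm
The rank condition, and the idea of finding $Q$ from a linear system, belong to Zaitsev and Kim. The vectorization in Lemma~\ref{lem1} is the computation of \cite[Lemma 7]{ZK21}. The other ingredients are also known. These are Horner's scheme for dividing a matrix polynomial by $\lambda I-F$ \cite[Ch.~IV]{Gant}, the use of a Sylvester equation in pole assignment \cite{BdS}, the column-by-column solution of Sylvester equations with companion coefficients (see, e.g., \cite[Sect.~6.2]{Bol}), and a symmetry of the powers of a companion matrix (see \cite[Theorem 3.1]{LW}). Our contribution is the way they are combined in Lemmas~\ref{lem1} and~\ref{lem2}. No result of these works is assumed in the proof.
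\end{remark}

\begin{remark}\rm
The problem of AMCA is also studied in \cite{Z24,ZKjms} and, for bilinear systems, in \cite{ZKb1,ZKb2}. We have not examined the proofs in these four papers; the comparison above is with \cite{ZK25}.
\end{remark}

\section{Notations and auxiliary statements}

For a block matrix $Y$, the symbol $Y_{ij}$ stands for its block in position $(i,j)$, and $Y_j$ for its $j$th block column. The symbols $E_1,\ldots,E_n\in M_{s,ns}$ are reserved for the block {\it rows} of the identity matrix $I\in M_{ns}$. Thus $F\in M_{ns}$ is a lower block Frobenius matrix iff
\begin{equation}\label{shift}
E_iF=E_{i+1},\qquad i=\overline{1,n-1}.
\end{equation}

Let $T$ denote transposition (without conjugation), $\otimes$ the Kronecker product, and ${\rm vecc}\,Y$ the vector formed by stacking the columns of $Y$. The only auxiliary fact we need is the elementary identity
\begin{equation}\label{vec}
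{\rm vecc}\,(AYB)=(B^T\otimes A)\,{\rm vecc}\,Y.
\end{equation}

\section{Sufficient condition of AMCA for systems with a lower block Frobenius matrix}

Assume that $F$ is a lower block Frobenius matrix, with an arbitrary last block row $[-A_n,\ldots,-A_1]$, and that, for some $p\in\{1,\ldots,n\}$,
\begin{equation}\label{zeros}
G_{j\alpha}=0\ \text{ for } j<p,\qquad H_{\beta j}=0\ \text{ for } j>p,\qquad \alpha=\overline{1,m},\quad \beta=\overline{1,k}.
\end{equation}
Let $\Theta\in M_{ns^2,kms^2}$ be the matrix with the $s^2\times s^2$-blocks
\begin{equation}\label{Theta}
\Theta_{i,(\beta,\alpha)}=\sum_{j=1}^n (H_{\beta j})^T\otimes(F^{i-1}G)_{j\alpha},
\end{equation}
where $i=\overline{1,n}$ numbers the block rows and the pairs $(\beta,\alpha)$, in lexicographic order, number the block columns. This is the matrix (35) of \cite{ZK25}, written out block by block.

\begin{theorem}[{Zaitsev and Kim \cite[Theorem 3]{ZK25}}]\label{main}
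Let $F$ be a lower block Frobenius matrix, and let $G$ and $H$ satisfy \eqref{zeros}. If
\begin{equation}\label{rank}
{\rm rank}\,\Theta=ns^2,
\end{equation}
then the problem of AMCA for CMP by LSOF is resolvable for system \eqref{sys}.
\end{theorem}

\section{Proof of Theorem \ref{main}}

Define the linear mapping $\rho\colon M_{ns}\to M_{ns,s}$ by
\begin{equation*}
\rho(Y):=Y_1+FY_2+\ldots+F^{n-1}Y_n.
\end{equation*}
In both lemmas, $F$, $G$, $H$ satisfy \eqref{shift} and \eqref{zeros}; condition \eqref{rank} is not assumed.

\begin{lemma}\label{lem1}
The linear mapping $Q\mapsto\rho(GQH)$ has the matrix $\Theta$, when each block is given the coordinates ${\rm vecc}$.
\end{lemma}

\emph{Proof.}
By \eqref{shift}, $E_iF^{j-1}=E_1F^{i+j-2}=E_jF^{i-1}$ for $i,j=\overline{1,n}$. Hence the $i$th block of $\rho(GQH)$ is
\begin{equation*}
\sum_{j}E_iF^{j-1}GQH_j=\sum_{j}E_jF^{i-1}GQH_j=\sum_{j,\alpha,\beta}(F^{i-1}G)_{j\alpha}\,Q_{\alpha\beta}\,H_{\beta j}.
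\end{equation*}
By \eqref{vec}, the mapping ${\rm vecc}$ turns it into $\sum_{\alpha,\beta}\Theta_{i,(\beta,\alpha)}\,{\rm vecc}\,Q_{\alpha\beta}$.
\hfill$\square$

\begin{lemma}\label{lem2}
If $\Phi$ has the form \eqref{Phi} and $\rho(F+GQH-\Phi)=0$, then $F+GQH$ is similar to $\Phi$.
\end{lemma}

\emph{Proof.}
Put $D:=F+GQH-\Phi$ and evaluate $\rho(D)$ by Horner's scheme:
\begin{equation}\label{horner}
X_n:=0\in M_{ns,s},\qquad X_{j-1}:=FX_j+D_j,\quad j=n,\ldots,1.
\end{equation}
Then $X_0=\rho(D)=0$. Let $X:=[X_1,\ldots,X_n]\in M_{ns}$. Since $X_n=0$ and $X_0=0$,
\begin{equation}\label{sylv}
X\Phi=[X_0,X_1,\ldots,X_{n-1}]=FX+D.
\end{equation}

The matrices $F$ and $\Phi$ differ only in the last block row, and, by \eqref{zeros}, $(GQH)_{ij}=0$ unless $j\le p\le i$. So, if $i<j$ or $i<p$, then $i<n$ and $D_{ij}=0$, and the $i$th block of \eqref{horner} reads $X_{i,j-1}=X_{i+1,j}$. (Here $X_{i0}$ is the $i$th block of $X_0$.) Moving along a block diagonal to one of the zero columns $X_n$, $X_0$, we get
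\begin{align*}
X_{ij}&=X_{i+1,j+1}=\ldots=X_{i+n-j,\,n}=0&&\text{for } i\le j,\\
X_{ij}&=X_{i-1,j-1}=\ldots=X_{i-j,\,0}=0&&\text{for } j<i\le p.
\end{align*}
By the first line, $X$ is strictly lower triangular, so $I+X$ is invertible. By both lines, the first $p$ block rows of $X$ vanish, so $HX=0$. Therefore, by \eqref{sylv},
\begin{equation*}
(F+GQH)(I+X)=F+GQH+FX=\Phi+D+FX=(I+X)\Phi. \tag*{$\square$}
\end{equation*}

Now let \eqref{rank} hold and let a matrix \eqref{Phi} be given. By Lemma~\ref{lem1}, the mapping $Q\mapsto\rho(GQH)$ is onto $M_{ns,s}$. Hence there is a $Q$ with
\begin{equation}\label{gain}
\rho(GQH)=\rho(\Phi-F).
\end{equation}
By Lemma~\ref{lem2}, $F+GQH$ is similar to $\Phi$. This proves Theorem~\ref{main}.
\hfill$\square$

\begin{remark}\rm
The proof is valid over any field.
\end{remark}

The proof gives both the gain matrix and the change of variables.

\medskip
{\bf Algorithm 1.} The input is a system satisfying the assumptions of Theorem~\ref{main} and a matrix \eqref{Phi}.

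1. Find $Q$ from the linear system \eqref{gain}, whose matrix is $\Theta$.

2. Run the recursion \eqref{horner} for $D=F+GQH-\Phi$.

3. Put $S:=(I+X)^{-1}$. Then $S(F+GQH)S^{-1}=\Phi$.

\section{Special cases}

Keep the assumptions \eqref{shift} and \eqref{zeros}. Let $\Omega\in M_{ns,kms}$ be defined like $\Theta$, with the ordinary product in place of $\otimes$ in \eqref{Theta}. If all blocks of $H$ are scalar matrices, then $\Theta_{i,(\beta,\alpha)}=I\otimes\Omega_{i,(\beta,\alpha)}$, where $I\in M_s$. If all blocks of $F$ and $G$ are scalar matrices, then $\Theta_{i,(\beta,\alpha)}=\Omega_{i,(\beta,\alpha)}\otimes I$. In both cases $\Theta$ equals $\Omega\otimes I$ up to permutations of rows and columns, so ${\rm rank}\,\Theta=s\cdot{\rm rank}\,\Omega$. Thus \eqref{rank} is equivalent to ${\rm rank}\,\Omega=ns$, and Theorem~\ref{main} gives \cite[Theorems 9 and 10]{ZK25}.

\section{Sufficient condition of AMCA for systems with a lower block Hessenberg matrix}

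Take a system \eqref{sys} with matrices $\widetilde F$, $\widetilde G$, $\widetilde H$, where $\widetilde F$ is an {\it unreduced lower block Hessenberg matrix}. This means that $\widetilde F_{ij}=0$ for $j>i+1$ and all blocks $\widetilde F_{i,i+1}$ are invertible. Let $\widetilde S\in M_{ns}$ have the block rows
\begin{equation*}
E_1,\quad E_1\widetilde F,\quad\ldots,\quad E_1\widetilde F^{\,n-1}.
\end{equation*}
This matrix is lower block triangular, with the invertible diagonal blocks $I$, $\widetilde F_{12}$, $\widetilde F_{12}\widetilde F_{23},\ldots$ Denote by $\widetilde\Theta$ the matrix \eqref{Theta} built from
\begin{equation}\label{change}
F:=\widetilde S\widetilde F\widetilde S^{-1},\qquad G:=\widetilde S\widetilde G,\qquad H:=\widetilde H\widetilde S^{-1}.
\end{equation}

\begin{theorem}[{Zaitsev and Kim \cite[Theorem 12]{ZK25}}]\label{hess}
Let $\widetilde F$ be an unreduced lower block Hessenberg matrix, and let $\widetilde G$ and $\widetilde H$ satisfy \eqref{zeros}. If ${\rm rank}\,\widetilde\Theta=ns^2$, then the problem of AMCA for CMP by LSOF is resolvable for this system.
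\end{theorem}

\emph{Proof.}
We have $E_i\widetilde S\widetilde F=E_{i+1}\widetilde S$ for $i<n$, so $F$ satisfies \eqref{shift}. Since $\widetilde S$ and $\widetilde S^{-1}$ are lower block triangular, $G$ and $H$ satisfy \eqref{zeros}. Hence Theorem~\ref{main} applies to the matrices \eqref{change}. It remains to note that $F+GQH=\widetilde S(\widetilde F+\widetilde GQ\widetilde H)\widetilde S^{-1}$.
\hfill$\square$

\begin{remark}\rm
In \cite[Lemma 3]{ZK25}, the matrix $R$ that reduces $\widetilde F$ to Frobenius form is a product of factors with the first block row $E_1$. So $E_1R=E_1$, and $E_{i+1}R=E_iR\widetilde F$ by \eqref{shift}. Hence $R=\widetilde S$, and $\widetilde\Theta$ is the same matrix as in \cite{ZK25}.
\end{remark}

\section{Examples}

\begin{example}\rm
We trace Lemma~\ref{lem2} for $n=3$, $p=2$. The recursion \eqref{horner} gives
\begin{equation*}
D=\begin{bmatrix}0&0&0\\D_{21}&D_{22}&0\\D_{31}&D_{32}&D_{33}\end{bmatrix},\qquad
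X=\begin{bmatrix}0&0&0\\D_{22}+D_{33}&0&0\\D_{32}-A_1D_{33}&D_{33}&0\end{bmatrix}.
\end{equation*}
The first two blocks of $X_0$ are $X_{21}$ and $X_{31}+D_{21}$. So $X_0=0$ forces $X_{21}=0$, $X_{31}=-D_{21}$ and $X_{32}=-D_{22}$. Thus $HX=0$ and
\begin{equation*}
S=(I+X)^{-1}=\begin{bmatrix}I&0&0\\0&I&0\\D_{21}&D_{22}&I\end{bmatrix}.
\end{equation*}
For the data of \cite[Example 1]{ZK25}, this is the matrix $S$ found there.
\end{example}

\begin{example}\label{notnec}\rm
It was left open in \cite[Remark 10]{ZK25} whether \eqref{rank} is necessary. The two lemmas show that, in general, it is not. Let $n=6$, $s=m=3$, $k=p=4$, and $A_1=\ldots=A_6=0$. Put $U={\rm diag}\,(1,1,0)$, $V={\rm diag}\,(0,1,1)$, and let the nonzero blocks of $G$ and $H$ be
\begin{equation*}
G_{41}=G_{63}=I,\quad G_{52}=U,\qquad H_{11}=H_{33}=H_{44}=I,\quad H_{22}=V.
\end{equation*}
Then \eqref{zeros} holds. The $i$th block of $\rho(Y)$ is $\sum_{j=1}^{7-i}Y_{i+j-1,j}$, so \eqref{gain} becomes
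\begin{align*}
Q_{14}&=-\Gamma_1, & Q_{11}+UQ_{22}V+Q_{33}&=-\Gamma_4,\\
Q_{13}+UQ_{24}&=-\Gamma_2, & UQ_{21}+Q_{32}V&=-\Gamma_5,\\
Q_{12}V+UQ_{23}+Q_{34}&=-\Gamma_3, & Q_{31}&=-\Gamma_6.
\end{align*}
No block of $Q$ occurs twice. The equation for $\Gamma_5$ is solvable iff the entry $(3,1)$ of $\Gamma_5$ is zero, and the other five are always solvable. By Lemma~\ref{lem1}, ${\rm rank}\,\Theta=53<54=ns^2$.

Now let $\Gamma_1,\ldots,\Gamma_6$ be arbitrary. Choose a basis $c_1,c_2,c_3$ of $\mathbb{K}^3$ with $\Gamma_5c_1\in{\rm span}\,(c_1,c_2)$, and put $C=[c_1,c_2,c_3]$. The matrix $\Phi':=(I\otimes C)^{-1}\Phi\,(I\otimes C)$, where $I\in M_6$, has the form \eqref{Phi} with the coefficients $C^{-1}\Gamma_iC$. The entry $(3,1)$ of $C^{-1}\Gamma_5C$ is zero, so \eqref{gain} has a solution $Q$ when $\Phi$ is replaced by $\Phi'$. By Lemma~\ref{lem2}, $F+GQH$ is similar to $\Phi'$, and hence to $\Phi$. Thus the problem of AMCA is resolvable, both over $\mathbb{R}$ and over $\mathbb{C}$, although \eqref{rank} fails.
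\end{example}

\section{Conclusion}

For systems with a lower block Frobenius state matrix and the zero blocks \eqref{zeros}, the theorem of Zaitsev and Kim comes down to two facts.

(1) The rank condition means that $\rho(GQH)$ takes all values (Lemma~\ref{lem1}).

(2) If $\rho$ takes the same value at $F+GQH$ and at $\Phi$, then these matrices are similar, and Horner's scheme gives the similarity (Lemma~\ref{lem2}).

The rank condition is not necessary in general (Example~\ref{notnec}). We have not obtained a necessary and sufficient condition for $s>1$.

\end{document}
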